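# A Johnson–Lindenstrauss Lemma for Joint Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

An epistemic neural network expresses uncertainty through a random index, and in practice a few dozen index coordinates stand in for all the uncertainty in a large model. We determine what this costs in joint log loss. Take any model driven by Gaussian noise, and replace the noise with a random linear image of a $D$-dimensional index. We prove that the joint log loss then obeys the chi-squared tail bounds behind the Johnson–Lindenstrauss lemma, with no assumption on the model beyond measurability. Hence $D=O(L/\epsilon+\epsilon^{-2}\log N)$ preserves $N$ log losses between $1$ and $L$ to within a factor $1\pm\epsilon$. In the worst case a loss $L\ll D$ grows by about $L^2/D$, and the guarantee breaks down at $D=2L$. The quadratic law is not an artifact of the architecture. In $d$-dimensional linear regression, any predictor that is accurate on $\tau$ labels jointly must store order $d\tau^2$ bits once $d\gg\tau^2$.

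## 1 Introduction

Consider an agent facing a pool of $n$ drawings. Each is plainly a rabbit or plainly a duck, but the agent has no idea which. We pick $k$ drawings, show each to two people, and ask the agent for a joint prediction of the $2k$ answers. The right prediction is uniform over the $2^k$ outcomes in which each pair of people agrees. An ensemble needs about $2^k$ particles to express this (Appendix D).

An epistemic neural network (ENN) can do so by drawing an index $w\sim N(0,I_n)$ and labeling drawing $i$ with the sign of $w_i$. However, this index is as large as the pool. Osband et al. (2023) use a cheaper device to perturb the training data of their *epinet*. Each example receives a fixed random *context vector* $c_i\in\mathbb R^D$, and $c_i^\top z$ takes the place of independent noise, for a shared index $z\in\mathbb R^D$. They prove that this is correct as $D\to\infty$ for linear regression with Gaussian noise. Their experiments are on nonlinear classifiers, with $D=30$ on ImageNet. How much joint prediction can an index of dimension $D$ support?

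In this paper, **we show that the index dimension needed to preserve a joint prediction is controlled by the log loss of that prediction alone**. The size of the model, its smoothness, and the number of noise variables being replaced play no role. Table 1 previews the result.

| index dimension | worst-case effect on a large joint log loss $L$ |
|---|---|
| $D=L/\alpha$ with $\alpha>1/2$ | multiplied by an unbounded factor |
| $D=L/\alpha$ with $\alpha<1/2$ | multiplied by $-\ln(1-2\alpha)/(2\alpha)$ |
| $D\gg L$ | vanishing relative error |
| $D\gg L^2$ | vanishing absolute error |

*Table 1: The cost of a small index (Theorems 1 and 4).*

For the drawings, an index of dimension $O(k^2)$ does the work of $2^k$ particles, however large the pool. The upper bounds all follow from one inequality for random sections of Gaussian space, which we prove by heat flow. We also show that its leading constants are exact and that, in linear regression, no other ENN is substantially smaller than the epinet.

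## 2 Related work

Our starting point is the literature on joint predictions. Wen et al. (2022) show that small joint log loss leads to good decisions. Context vectors appear in the hypermodels of Dwaracherla et al. (2020), and Theorem 4 of Osband et al. (2023) establishes their consistency in the linear-Gaussian model, without a rate.

Quantitative work on index dimension has centered on linear bandits. Li et al. (2025) use a sequential Johnson–Lindenstrauss argument to show that an index of dimension $O(d\log T)$ tracks a $d$-dimensional posterior covariance over $T$ rounds. Janz et al. (2026) analyze ensemble size in the same setting. These results allow adaptively collected data, which we do not study, but they rely on linearity and require a size that grows with $d$.

The closest mathematical work concerns sampling a set by a random subspace (Raz, 1999; Klartag and Regev, 2011; Grupel, 2017). Klartag and Regev consider a subset of $S^{n-1}$ with measure $e^{-L}$. They show that a random equator misjudges this measure by a relative error $t<1$ with probability $O(e^{-cnt/(L+1)})$. Iterating, they show that a random half-dimensional subspace samples the set accurately when $L\le cn^{1/3}$. Where $L^2/D$ is small, this order of error is what one obtains by summing their one-step variances, and we regard it as implicit in their work. However, their failure exponent shrinks to a constant when $L$ is proportional to the dimension. In the Gaussian setting, we obtain an exponent proportional to $D$ at every scale, together with the exact constants and the exact threshold.

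Our proof borrows from stochastic and heat-flow proofs of Gaussian inequalities, in particular Neveu (1976) and the maximum-principle method of Borell (2003). Letting a hypercontractive exponent depend on the size of a set is in the spirit of Polyanskiy and Samorodnitsky (2019). The tail bounds we reach have the form used by Dasgupta and Gupta (2003) to prove the lemma of Johnson and Lindenstrauss (1984). Our storage bound is a packing argument, similar to those for sketches of quadratic forms (Andoni et al., 2016).

## 3 Compressing the epistemic index

Let $\gamma$ be the standard Gaussian distribution on $\mathbb R^n$. An *ENN with Gaussian index* assigns probabilities $p(y\mid x,w)$ to $C$ classes, given an input $x$ and an index $w\sim\gamma$. We assume only that $p$ is Borel in $w$. Its joint prediction at inputs $x_{1:\tau}$ is

$$P(y_{1:\tau})=\int\prod_{t=1}^\tau p(y_t\mid x_t,w)\,\gamma(dw).$$

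### 3.1 Context vectors

Fix $D\ge2$ and let $\sigma$ be uniform on the unit sphere of $\mathbb R^D$. Draw, once, a matrix $A\in\mathbb R^{n\times D}$ with independent rows $c_i\sim N(0,I_D)$. The *compressed ENN* has index $z\sim\sigma$ and uses $w_i=c_i^\top z$. It predicts

$$P_A(y_{1:\tau})=\int\prod_{t=1}^\tau p(y_t\mid x_t,Az)\,\sigma(dz).$$

The model $p$, including any data it was trained on, is fixed before $A$ is drawn. This covers three cases of interest.

- **Infinite ensembles.** Let $w$ collect the prior weights and bootstrap noise of a particle, and let $p(\cdot\mid\cdot,w)$ be the trained particle. Then $P$ is the infinite ensemble. The idealized epinet, which minimizes the same loss separately at each $z$, predicts $P_A$.
- **Posterior samplers.** Let $w$ be the noise consumed by a sampler. If the sampler is exact, $P$ is the Bayesian joint prediction.
- **Trained epinets.** Substituting $w=Az$ into the architecture $\mathtt{mlp}([\tilde x,w])^\top w$ gives the same architecture with a smaller index, since $A$ is absorbed by the first and last layers. No retraining is needed.

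Osband et al. (2023) take unit context vectors and a Gaussian index. We have exchanged these roles, and a result for all models requires it. Under their convention $|w|^2/n\to|z|^2/D$ as $n\to\infty$. The event $\big||w|^2/n-1\big|\le n^{-1/4}$ then has probability tending to zero, although its probability under $\gamma$ tends to one.

### 3.2 Guarantees for joint log loss

Fix inputs and labels, and write $g(w)=\prod_t p(y_t\mid x_t,w)$. The joint log losses before and after compression are

$$L=-\ln\int g\,d\gamma,\qquad L_A=-\ln\int g(Az)\,\sigma(dz).$$

All statements about $L$ and $L_A$ below hold for every $n$ and every Borel $g:\mathbb R^n\to[0,1]$ with $L<\infty$. Probabilities and expectations are over $A$. The next two theorems are proved in Appendix B.

**Theorem 1.** *If $0<\epsilon\le1$ and $D\ge16(L+1)/\epsilon$, then*

$$\mathbb P\big(|L_A-L|>\epsilon(L+1)\big)\le2e^{-\epsilon^2D/64}.$$

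By a union bound, one matrix $A$ serves $N$ labeled batches of loss at most $L$, with probability $1-\delta$, if also $D\ge64\epsilon^{-2}\ln(2N/\delta)$. Taking $L=D^{1/3}$ and $\epsilon$ a small multiple of $1/L$ gives the Gaussian counterpart of the Klartag–Regev theorem.

Decisions call for a bound on the expected absolute error. A compressed ENN can, on rare draws of $A$, assign probability zero to a possible outcome. We therefore mix in a small uniform component.

**Theorem 2.** *For every $B\ge0$,*

$$\mathbb E\min(L_A,B)\le L+\frac{(B+\sqrt B)^2}{D}.$$

*Consequently, for $0<\delta\le1/2$, $\tilde P_A=(1-\delta)P_A+\delta C^{-\tau}$ and $B=\tau\ln C+\ln(1/\delta)$,*

$$\mathbb E\,\mathbf d_{\rm KL}(P\,\|\,\tilde P_A)\le\frac{(B+\sqrt B)^2}{D}+2\delta.$$

Thus $D=O\big((\tau\ln C+\ln(1/\epsilon))^2/\epsilon\big)$ gives expected KL divergence at most $\epsilon$, for every model. If $P$ is the Bayesian prediction, Pinsker's inequality shows that acting on $\tilde P_A$ loses at most $\sqrt{2\epsilon}$ in expected reward, for any reward $r(a,y_{1:\tau})\in[0,1]$.

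## 4 The chi-squared inequality

Theorems 1 and 2 follow from an exact inequality, which is simplest after a change of scale.

### 4.1 Statement

Define

$$j(s)=\frac{s-1-\ln s}{2}\quad(s>0),\qquad j_D(s)=\frac{D-1}{2}\ln\frac{D-1}{D-s}-\frac{\ln s}{2}\quad(1\le s\le D),$$

with $j_D(D)=\infty$. Both functions vanish at $1$, and for $1\le s<D$,

$$j'(s)=\frac{s-1}{2s}=\Big(1-\frac sD\Big)j_D'(s).\tag{1}$$

Hence there are unique $s_0\in[1,\infty)$ and $S_A\in[1,D]$ with

$$j(s_0)=L,\qquad j_D(S_A)=L_A.$$

When both losses are large but much smaller than $D$, the ratio $s_0/S_A$ is close to $L/L_A$.

**Theorem 3.** *The ratio $R=s_0/S_A$ satisfies*

$$\mathbb P(R\le\rho)\le(\rho e^{1-\rho})^{D/2}\quad\text{for }0<\rho\le1,$$

$$\mathbb P(R\ge\rho)\le(\rho e^{1-\rho})^{D/2}\quad\text{for }\rho>1+\frac{s_0-1}{D}.$$

*Moreover, $\mathbb E\,j(S_A)\le L$.*

The right-hand sides are exactly the Chernoff bounds for $\chi_D^2/D$. The proof is in Appendix A.

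### 4.2 Why should this hold?

Suppose first that $g$ is the indicator of a distant half-space $\{w_1\ge r\}$. After compression, $w_1$ has variance $|c_1|^2/D$, so $L/L_A$ is roughly $\chi^2_D/D$. Theorem 3 says that every event, however irregular, obeys the same tail bounds.

The reason is that an event of log loss $L_A$ reveals only $L_A$ nats about $z$. A distribution within $L_A$ nats of $\sigma$ has second moment at most $S_A/D$ in every direction. The indices that explain the labels therefore cannot be strongly aligned, and a small random change in $A$ affects them almost independently. This argument is circular, since it controls $L_A$ in terms of $L_A$. We close the circle by revealing $A$ along a heat flow and following an $L^\beta$ norm of the smoothed likelihood, with $\beta$ adjusted to the information revealed so far.

## 5 Limits of compression

Our next result, formalized and proved in Appendix C, identifies the worst case.

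**Theorem 4.** [informal] *When $\sqrt{D\ln D}\ll L\ll D$, the worst-case increase in log loss is $(1+o(1))L^2/D$. When $L/D\to\alpha<1/2$, the worst-case value of $L_A/D$ tends to $-\frac12\ln(1-2\alpha)$. When $\alpha>1/2$ it is unbounded. The exponent in the first bound of Theorem 3 is exact.*

Theorem 4 concerns random context vectors. One might hope that a different architecture, such as a deep network of a very small index, could avoid the quadratic cost in $\tau$. Appendix D shows that this fails already in linear regression.

**Theorem 5.** [informal] *In Bayesian linear regression with $d\ge\tau^2/\epsilon$ features, a linear epinet with $O(d\tau^2/\epsilon)$ parameters predicts $\tau$ labels jointly with expected KL divergence at most $\epsilon$. Any predictor with this guarantee stores $\Omega(d\tau^2/\epsilon)$ bits.*

In this model, no ENN improves on the parameter count of the epinet by more than a constant times the number of bits per parameter.

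## 6 Conclusion

For any model driven by Gaussian noise, an index of dimension $D$ preserves joint log losses up to order $D$ in relative terms, and up to order $\sqrt D$ in absolute terms. An ensemble can need $e^{\Omega(\sqrt D)}$ particles to match the second guarantee. This gives one reason why a small index can replace a large ensemble, and a rule for choosing its dimension. Our results isolate the error caused by the index. They do not bound the error from limited network width or from optimization, and they do not assert that the uncompressed model is Bayesian.

## A Proof of the chi-squared inequality

In this appendix we prove Theorem 3. The first lemma converts information about the index into a bound on its second moments.

**Lemma 1.** *Let $1\le s<D$, and let $\pi$ be a probability measure on the sphere with $\mathbf d_{\rm KL}(\pi\|\sigma)\le j_D(s)$. Then $\int(e^\top z)^2\,d\pi\le s/D$ for every unit vector $e$.*

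*Proof.* Put $r=D\int(e^\top z)^2d\pi$. Since $\pi\ll\sigma$, we have $r<D$, and we may assume $r>1$. Let $Q$ have eigenvalue $1/r$ on $e$ and $(D-1)/(D-r)$ on $e^\perp$. Then $\int z^\top Qz\,d\pi=1$.

Integrating a Gaussian in polar coordinates shows that $(\det Q)^{1/2}(z^\top Qz)^{-D/2}$ is a probability density with respect to $\sigma$. The inequalities of Gibbs and Jensen give

$$\mathbf d_{\rm KL}(\pi\|\sigma)\ge\tfrac12\ln\det Q-\tfrac D2\int\ln(z^\top Qz)\,d\pi\ge\tfrac12\ln\det Q=j_D(r).$$

Since $j_D$ is strictly increasing, $r\le s$. ∎

Next we record a maximum principle. For functions of $(u,X)\in[0,1]\times\mathbb R^{n\times D}$, let $\mathcal H=\partial_u+\frac12\Delta_X$.

**Lemma 2.** *Let $W$ be bounded and continuous. Suppose that for each point with $u<1$ there is a smooth $\phi\ge W$ on $[0,1)\times\mathbb R^{n\times D}$ with $\phi=W$ and $\mathcal H\phi\le0$ at that point. Then $\mathbb E\,W(1,A)\le W(0,0)$.*

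*Proof.* Let $h(u,X)=\mathbb E\,W(1,X+\sqrt{1-u}\,A)$. This function is bounded and continuous, and for $u<1$ it is smooth with $\mathcal Hh=0$. Let $q=\|X\|_F^2+(nD+1)(1-u)$, so that $\mathcal Hq=-1$.

For $\eta>0$, the function $W-h+\eta q$ attains its minimum. Suppose it does so at a point with $u<1$. Then $\phi-h+\eta q$ is also minimized there, so its $u$-derivative and its Laplacian are nonnegative. This contradicts $\mathcal H(\phi-h+\eta q)\le-\eta$. The minimum is therefore attained at $u=1$, where the function is nonnegative. Evaluate at $(0,0)$ and let $\eta\downarrow0$. ∎

Now fix $b$ with $b>0$ or $-1<b<-1/D$, and put $a=bD$. In both cases $a(1+a)>0$. Let $\bar s=D$ if $b>0$ and $\bar s=1/|b|$ if $b<0$. For $1\le s<\bar s$, define

$$\theta(s)=\frac{1-s/D}{1+bs},\qquad f(s)=\frac{1+b}{2b}\ln\frac{1+bs}{1+b}-\frac{\ln s}{2}.$$

Then $f(1)=0$, and differentiation gives

$$f'(s)=\frac{s-1}{2s(1+bs)}=\theta(s)j_D'(s),\qquad a\theta'(s)=-\frac{a(1+a)}{D(1+bs)^2}<0.\tag{2}$$

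If $b>0$, then $\theta\le1$, and we extend $f$ continuously to $s=D$. If $b<0$, then $\theta\ge1$, both $\theta$ and $f$ tend to $+\infty$ at $\bar s$, and we set $f=+\infty$ on $[\bar s,D]$. In either case $e^{af}$ is continuous on $[1,D]$.

**Lemma 3.** *$\mathbb E\,e^{af(S_A)}\le e^{aL}$.*

*Proof.* **Smoothing.** The quantity $e^{af(S_A)}$ is a continuous function of $\int g(Az)\,d\sigma\in[0,1]$. Since $Az\sim\gamma$ for every unit vector $z$,

$$\mathbb E\Big|\int(g-\tilde g)(Az)\,d\sigma\Big|\le\|g-\tilde g\|_{L^1(\gamma)}.$$

By approximation, we may assume that $g$ is smooth with bounded derivatives and that $\delta\le g\le1$ for some $\delta>0$.

**A family of test functions.** Let $g_u(w)=\int g(w+\sqrt{1-u}\,w')\,\gamma(dw')$. For $s\in[1,\bar s)$ and a point $(u,X)$, put

$$\beta=\frac1{\theta(s)},\qquad Z=\int g_u(Xz)^\beta\,d\sigma,\qquad d\pi=\frac{g_u(Xz)^\beta}{Z}\,d\sigma,$$

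$$K=\mathbf d_{\rm KL}(\pi\|\sigma),\qquad\Gamma_s(u,X)=f(s)-\theta(s)\big(j_D(s)+\ln Z\big).$$

We have $K=\beta\int\ln g_u(Xz)\,d\pi-\ln Z$, so

$$K\le-\ln Z\le\beta\ln(1/\delta).\tag{3}$$

The same formula for $K$, together with $f'=\theta j_D'$, gives

$$\partial_s\Gamma_s=\theta'(s)\big(K-j_D(s)\big).\tag{4}$$

We claim that, for fixed $s$,

$$\mathcal He^{a\Gamma_s}\le0\quad\text{at every point where }K\le j_D(s).\tag{5}$$

Let $v(z)=(\nabla\ln g_u)(Xz)$, $V=\int|v|^2d\pi$ and $M=\int vz^\top d\pi$. Since $|z|=1$, we have $\mathcal H[g_u(Xz)]=0$. Therefore

$$\mathcal HZ=\tfrac12\beta(\beta-1)VZ,\qquad\nabla_XZ=\beta MZ.$$

The function $e^{a\Gamma_s}$ is a constant multiple of $Z^{-a/\beta}$. With $\lambda=s/D$ we have $\beta=(1+a\lambda)/(1-\lambda)$, and the chain rule gives

$$\frac{\mathcal He^{a\Gamma_s}}{e^{a\Gamma_s}}=\frac a2\Big((a+\beta)\|M\|_F^2-(\beta-1)V\Big)=\frac{a(1+a)}{2(1-\lambda)}\Big(\|M\|_F^2-\lambda V\Big).$$

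If $K\le j_D(s)$, then Lemma 1 and the Cauchy–Schwarz inequality bound each row of $M$:

$$\Big|\int v_iz\,d\pi\Big|^2=\sup_{|e|=1}\Big(\int v_i\,e^\top z\,d\pi\Big)^2\le\lambda\int v_i^2\,d\pi.$$

Summing over $i$ proves (5).

**Choosing the exponent.** Take $s_1\in(1,\bar s)$ so close to $\bar s$ that

$$j_D(s_1)\ge\min\{1,1/\theta(s_1)\}\ln(1/\delta).\tag{6}$$

This is possible because, as $s\uparrow\bar s$, we have $j_D\to\infty$ if $b>0$ and $\theta\to\infty$ if $b<0$. Let $W_0=\min_{1\le s\le s_1}e^{a\Gamma_s}$. Set $W=W_0$ if $b<0$, and $W=\min\{W_0,e^{af(s_1)}\}$ if $b>0$. Then $W$ is bounded and continuous.

We verify the hypothesis of Lemma 2 at a given point. If $b>0$ and $W=e^{af(s_1)}$ there, take $\phi$ to be this constant. Otherwise take $\phi=e^{a\Gamma_s}$, where $s$ attains the minimum at that point. By (5) it suffices to show that $K\le j_D(s)$.

- If $s<s_1$, minimality gives $a\,\partial_s\Gamma_s\ge0$. The claim follows from (2) and (4).
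- If $s=s_1$ and $b<0$, it follows from (3) and (6).
- If $s=s_1$ and $b>0$, then $\Gamma_{s_1}<f(s_1)$. Hence $-\ln Z<j_D(s_1)$, and (3) applies.

Lemma 2 now yields

$$\mathbb E\,W(1,A)\le W(0,0)\le e^{a\Gamma_1(0,0)}=e^{aL}.$$

**The terminal value.** It remains to show that $W(1,A)\ge e^{af(S_A)}$. Suppose $b>0$. Then $\beta\ge1$, so $Z\le e^{-L_A}$ at $(1,A)$. For every $s\in[1,s_1]$,

$$\Gamma_s(1,A)\ge f(s)+\theta(s)\big(j_D(S_A)-j_D(s)\big)\ge f(S_A).$$

The second inequality holds because $f'=\theta j_D'$ and $\theta$ is decreasing. Also, $L_A\le\ln(1/\delta)$ and (6) give $f(s_1)\ge f(S_A)$.

If $b<0$, then $\beta\le1$ and $\theta$ is increasing, so both displayed inequalities reverse. The second is trivial when $S_A\ge\bar s$. Since $a<0$, we again obtain $a\Gamma_s(1,A)\ge af(S_A)$. ∎

*Proof of Theorem 3.* If $L=0$, then $L_A=0$ and $R=1$ almost surely, and the claims hold. Assume $s_0>1$.

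Let $0<\rho<1$ or $1+(s_0-1)/D<\rho<s_0$, and set

$$s=\frac{s_0}{\rho},\qquad b=\frac{1-\rho}{s_0-1}.$$

In the first case $b>0$ and the event in question is $\{S_A\ge s\}$. This is empty if $s>D$, so assume $s\le D$. In the second case $-1<b<-1/D$ and the event is $\{S_A\le s\}$. In both cases $1+bs=(1+b)/\rho>0$, and the event implies $af(S_A)\ge af(s)$. Furthermore,

$$b\big(f(s)-L\big)=-\frac{1+b}{2}\ln\rho-\frac b2\ln\frac{s_0}{\rho}-\frac b2(s_0-1-\ln s_0)=j(\rho).$$

By Lemma 3 and Markov's inequality, the event has probability at most $e^{-Dj(\rho)}=(\rho e^{1-\rho})^{D/2}$. The case $\rho=1$ is trivial, the case $\rho=s_0$ follows by letting $\rho\uparrow s_0$, and for $\rho>s_0$ the event is empty.

Finally, for $b>0$, Lemma 3 and Jensen's inequality give $\mathbb Ef(S_A)\le L$. By (1) and (2), $f\uparrow j$ as $b\downarrow0$. Hence $\mathbb E\,j(S_A)\le L$. ∎

## B From the chi-squared inequality to log loss

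Since $e^{2\sqrt\ell}\ge1+2\sqrt\ell+2\ell$, we have $j(1+2\sqrt\ell+2\ell)\ge\ell$ for all $\ell\ge0$. In particular, $s_0\le3(L+1)$. By (1), $j\le j_D$, so also $j_D^{-1}(\ell)\le1+2\sqrt\ell+2\ell$. Writing $\ell=j_D(s)$ and using (1) again, we obtain for $1\le s<D$

$$j_D(s)\le\frac{j(s)}{1-s/D},\qquad j_D(s)-j(s)=\frac1D\int_0^\ell j_D^{-1}(x)\,dx\le\frac{(\ell+\sqrt\ell)^2}{D}.\tag{7}$$

*Proof of Theorem 1.* Let $\eta=\epsilon/4$ and $s=s_0/(1-\eta)$. Then $s\le4(L+1)\le\eta D$. If $R>1-\eta$, then $S_A<s$. By (7) and $j'\le1/2$,

$$L_A\le\frac{L+\eta s/2}{1-\eta}\le L+\frac{3\eta(L+1)}{1-\eta}\le L+\epsilon(L+1).$$

By Theorem 3, this fails with probability at most $e^{-Dj(1-\eta)}\le e^{-D\eta^2/4}=e^{-\epsilon^2D/64}$.

Next let $\rho=1+\epsilon/2$, which exceeds $1+(s_0-1)/D$. If $R<\rho$, then $S_A>s_0-\epsilon s_0/2$, so

$$L_A\ge j(S_A)\ge L-\epsilon s_0/4\ge L-\epsilon(L+1).$$

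This fails with probability at most $e^{-Dj(\rho)}\le e^{-\epsilon^2D/24}$. ∎

*Proof of Theorem 2.* Apply (7) at $s=j_D^{-1}(\min(L_A,B))\le S_A$. This gives

$$\min(L_A,B)\le j(S_A)+(B+\sqrt B)^2/D.$$

Taking expectations proves the first claim. For the second, every label sequence satisfies $-\ln\tilde P_A(y_{1:\tau})\le\min(L_A,B)+2\delta$. Apply the first claim to each sequence with positive probability, and average under $P$. ∎

## C Sharpness

The extremal example is the *argmax ENN*. It has $n=2^\tau$ index coordinates $w_0,\dots,w_{n-1}$, and its $t$-th label is the $t$-th binary digit of $\arg\max_iw_i$. Every label sequence has loss $L=\tau\ln2$. We write $o_{\mathbb P}$ and $O_{\mathbb P}$ for orders in probability.

**Theorem 4.** [formal] *Along any sequence of problems with $D\to\infty$:*

1. *If $\sqrt{D\ln D}\ll L\ll D$, then $L_A\le L+(1+o_{\mathbb P}(1))L^2/D$.*
2. *If $L/D\to\alpha\in(0,1/2)$, then $L_A/D\le-\frac12\ln(1-2\alpha)+o_{\mathbb P}(1)$.*

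*For each label sequence of the argmax ENN, both hold with equality, and in addition:*

3. *If $L/D\to\alpha\in(1/2,\infty)$, then $L_A/D\to\infty$ in probability.*
4. *If $\ln D\ll L\ll D$ and $\rho\in(0,1)$ is fixed, then $\mathbb P(R\le\rho)=e^{-Dj(\rho)+o(D)}$.*

*Proof.* In every case $L\to\infty$, so $s_0=(2+o(1))L$. Theorem 3 gives $S_A\le s_0(1+O_{\mathbb P}(D^{-1/2}))$. Substituting into $j_D$ proves claim 2. In the setting of claim 1, we get

$$j(S_A)\le L+O_{\mathbb P}(L/\sqrt D)=L+o_{\mathbb P}(L^2/D).$$

The first inequality in (7) then gives $L_A\le(1+o_{\mathbb P}(1))L$, and the second proves the claim.

For the lower bounds we use the cap estimate

$$\sigma\{z_1\ge\xi\}\le\tfrac12(1-\xi^2)^{(D-1)/2}\qquad(0\le\xi\le1).$$

To see this, note that $z_1$ has density proportional to $(1-x^2)^{(D-3)/2}$. Substitute $x^2=\xi^2+(1-\xi^2)y^2$, for which $dx\le(1-\xi^2)\,dy$.

Fix the label sequence that encodes $i$. Choose $r$ with $\mathbb P(N(0,1)\ge r)=D^2/n$. The usual Gaussian tail estimates give $r^2=2L-O(\ln D)$. If coordinate $i$ of $Az$ is the largest, then either $c_i^\top z\ge r$ or all coordinates are below $r$. The set of $z$ of the second kind has expected measure $(1-D^2/n)^n\le e^{-D^2}$. By Markov's inequality and the cap estimate, with probability at least $1-2e^{-D^2/2}$,

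$$L_A\ge\min\Big\{-\frac{D-1}{2}\ln\Big[\Big(1-\frac{r^2}{|c_i|^2}\Big)_+\Big],\ \frac{D^2}{2}\Big\}.\tag{8}$$

Since $|c_i|^2=D+O_{\mathbb P}(\sqrt D)$, this proves claim 3 and equality in claim 2. Using $-\ln(1-x)\ge x+x^2/2$, it also gives, in the setting of claim 1,

$$L_A\ge L-O(\ln D)-O_{\mathbb P}(L/\sqrt D)+(1+o_{\mathbb P}(1))L^2/D.$$

Both error terms are $o_{\mathbb P}(L^2/D)$, so equality holds there too.

For claim 4, the event $R\le\rho$ means $L_A\ge j_D(s_0/\rho)=(1+o(1))L/\rho$. Fix $\rho'\in(0,\rho)$. For large $D$, this event occurs whenever (8) holds and $|c_i|^2\le\rho'D$. By Cramér's theorem, the last condition has probability $e^{-Dj(\rho')+o(D)}$. Letting $\rho'\uparrow\rho$ matches the bound in Theorem 3. ∎

## D The size of a joint predictor

For densities $p$ and $q$, let $\mathrm{BC}(p,q)=\int\sqrt{pq}$ and $h^2=1-\mathrm{BC}$. The Hellinger distance $h$ is a metric, and Jensen's inequality gives

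$$\mathbf d_{\rm KL}\ge-2\ln\mathrm{BC}\ge2h^2.$$

We first justify the claim about ensembles in Section 1. A particle predicts labels independently, using the same probabilities for both showings of a drawing. Its coefficient $\mathrm{BC}$ with the correct prediction is therefore $2^{-k/2}$. By subadditivity of the square root and Cauchy–Schwarz, any mixture of $M$ particles has $\mathrm{BC}\le\sqrt M\,2^{-k/2}$. Its excess log loss is at least $k\ln2-\ln M$.

Now consider the model $y=\nu^\top x+N(0,1)$, with prior $\nu\sim N(0,I_d)$. A *batch* is a list of $\tau$ test inputs of norm at most one. A *$k$-bit predictor* maps each dataset to a string of $k$ bits, and maps this string and a batch to a joint prediction. Both maps are arbitrary, and they may share a random seed that is independent of the data. We measure the KL divergence from the Bayesian joint prediction to the output, averaged over the seed.

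**Theorem 5.** [formal] *For every dataset, there is a random linear epinet with $d(D+1)$ parameters whose expected KL divergence on each batch is at most $\tau^2/(2D)$. Conversely, there is an absolute constant $c>0$ with the following property. If $\tau\ge2$, $0<\epsilon\le c$ and $d\ge\tau^2/\epsilon$, then any $k$-bit predictor with expected KL divergence at most $\epsilon$ for every dataset and batch has $k\ge c\,d\tau^2/\epsilon$.*

*Proof.* Both parts use the fact that the second derivative of $-\ln\det$ at $Q$ in a symmetric direction $E$ is $\operatorname{tr}(Q^{-1}EQ^{-1}E)$. This is at most $\|E\|_F^2$ if $Q\succeq I$, and at least $\|E\|_F^2/4$ if $0\prec Q\preceq2I$.

**Upper bound.** Let the posterior be $N(\mu,\Sigma)$, where $\Sigma\preceq I$. Use the epinet $x^\top(\mu+\Sigma^{1/2}Az/\sqrt D)$, here with $z\sim N(0,I_D)$. If the rows of $X$ are the test inputs, the two joint predictions are Gaussian with the same mean. Their covariances are $I+G$ and $I+\hat G$, where $G=X\Sigma X^\top$ and $\hat G$ is the empirical second moment of $D$ independent draws from $N(0,G)$.

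Their KL divergence is a Bregman divergence of $-\frac12\ln\det$, so it is at most $\frac14\|\hat G-G\|_F^2$. The bound follows from

$$\mathbb E\|\hat G-G\|_F^2=\frac{(\operatorname{tr}G)^2+\|G\|_F^2}{D}\le\frac{2\tau^2}{D}.$$

**Lower bound.** There is an absolute $\kappa\ge1$ such that, for every $m$, at least half of the symmetric $m\times m$ sign matrices with zero diagonal have operator norm at most $\kappa\sqrt m$ (Vershynin, 2018, Section 4.4). Set

$$c_1=\frac1{1024\kappa^2},\qquad m=\Big\lfloor\frac{c_1\tau^2}{16\epsilon}\Big\rfloor,\qquad r=\Big\lfloor\frac dm\Big\rfloor,\qquad N=r\binom m2.$$

For small enough $c$, we have $\max(\tau^2,10)\le m\le d$. Let $\Omega$ range over the $d\times d$ block-diagonal matrices with $r$ such blocks, padded with zeros. There are at least $2^{N-r}$ of them. The matrix

$$\Sigma_\Omega=\frac12I+\frac{\Omega}{4\kappa\sqrt m}$$

has spectrum in $[1/4,3/4]$. Thus $N(0,\Sigma_\Omega)$ is the posterior for a dataset with zero labels and $\sum_ix_ix_i^\top=\Sigma_\Omega^{-1}-I$.

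Draw a batch by choosing a block uniformly, and then $\tau$ distinct coordinate vectors uniformly within it. Suppose that $\Omega$ and $\Omega'$ differ on $J$ pairs in this batch. The predictive covariances $Q,Q'$ have spectrum in $[1,2]$, and $\|Q-Q'\|_F^2=J/(2\kappa^2m)\le1$. Strong concavity of $\ln\det$ gives

$$-\ln\mathrm{BC}=\tfrac12\ln\det\tfrac{Q+Q'}2-\tfrac14\ln\det Q-\tfrac14\ln\det Q'\ge\tfrac1{64}\|Q-Q'\|_F^2.$$

Hence $h^2\ge J/(256\kappa^2m)$. Let $\bar h^2$ be the average of $h^2$ over batches, so that $\bar h$ satisfies the triangle inequality. If $\Omega$ and $\Omega'$ differ in a fraction $\Delta$ of their $N$ signs, then $J$ has mean $\binom\tau2\Delta$, and so

$$\bar h^2\ge c_1\tau^2\Delta/m\ge16\epsilon\Delta.\tag{9}$$

Fix a seed for which the KL divergence, averaged over $\Omega$ and the batch, is at most $\epsilon$. By Markov's inequality, the predictor is within $\bar h\le\sqrt\epsilon$ of the Bayesian prediction for at least half of the matrices $\Omega$. If two of these matrices produce the same string, the triangle inequality and (9) give $\Delta\le1/4$. By Hoeffding's inequality, each string therefore serves at most $2^Ne^{-N/8}$ of them. It follows that

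$$2^k\,2^Ne^{-N/8}\ge2^{N-r-1},$$

so $k\ge N/8-r-1$. Since $r\ge d/(2m)$ and $m\ge10$, this is at least an absolute constant times $dm$, and hence at least $c\,d\tau^2/\epsilon$ after decreasing $c$. ∎
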